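# Exact SCI Heights For Isomorphism Invariants Of Aperiodic Maps On Manifolds: Point Evaluation Costs One Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a compact connected Riemannian manifold of dimension at least two, with normalized volume $\omega$. We consider aperiodic continuous maps $F:X\to X$ with a fixed bound $F_\#\omega\le M\omega$, accessed through point evaluations. We prove that every non-constant isomorphism invariant with values in a separable metric space has Solvability Complexity Index exactly $b+1$ for general algorithms. Here $b$ is the Borel class of the invariant in the strong topology of Koopman operators. The lower bound allows exact adaptive queries and non-measurable post-processing. For invertible measure-preserving systems it already holds for homeomorphisms. If the class of systems is Borel and $1\le b<\infty$, a suitable prescribed modulus of continuity lowers the index to exactly $b$.

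In particular, no non-constant isomorphism invariant of ergodic volume-preserving homeomorphisms is computable with fewer than three limits. For measure-preserving maps, ergodicity, existence of non-constant Koopman eigenfunctions and entropy need exactly three limits. Mixing, pure point spectrum and absolutely continuous spectrum need exactly four.

**Keywords:** Koopman operators · Solvability Complexity Index · isomorphism invariants · Borel hierarchy · measure-preserving homeomorphisms

## 1. Introduction

Since Koopman's work [Koo31], qualitative questions about a map $F$ have been phrased through the operator $\mathcal K_Fg=g\circ F$. Ergodicity, mixing and the completeness of an eigenfunction expansion are all properties of this operator. Data-driven methods try to recover such properties from pairs $(x,F(x))$. The *Solvability Complexity Index* (SCI) counts the nested limits that any such method must take [Han11, BCHNS15].

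Colbrook, Mezić and Stepanenko [CMS24] developed the SCI theory of Koopman spectra. Among other results, they show that detecting an eigenvalue other than $1$ takes two limits for measure-preserving torus maps with a common Lipschitz bound. Sorg [Sor25] proves upper bounds for approximate point spectra on $L^p$. Each of these bounds rises by one when no modulus of continuity is given. That paper identifies a measure-preserving realization of a height-three problem as a missing ingredient, and records obstacles to locking arguments and to Baire category arguments.

Higher indices are known in other settings. On the Cantor space with coordinate queries, the SCI agrees with the Baire class [Col19, Theorem 5.17], and specially built eigenvalue predicates for Cantor systems attain every finite height [Sor26a]. Spectral types of Schrödinger operators are classified in [CC26]. With exact real queries, however, even a non-Borel problem can have index zero [Sor26b]. This leads to the following question.

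> **Q:** What determines the SCI of a dynamical invariant computed from point evaluations, and is the extra limit for an unknown modulus always necessary?

We answer this for aperiodic maps with a fixed density bound, on compact connected manifolds of dimension at least two. For every non-constant isomorphism invariant $\Xi$ with values in a separable metric space, Theorem 7.1 gives
$$
\operatorname{SCI}_G(\Xi)=b(\Xi)+1 .
$$
The number $b(\Xi)$ is the Borel class of $\Xi$ on abstract measurable transformations. It involves neither the manifold nor the oracle. Table 1 lists the resulting indices for standard Koopman problems.

The lower bound has three ingredients.

1. A category principle for towers removes one Borel level (Section 5.1). It uses the category quantifiers of Montgomery and Vaught, see [Kec95]. The loss of one level follows the idea of Friedberg's jump inversion [Fri57].
2. Inside any uniform ball, finitely many values of a homeomorphism place no restriction on its image measure (Section 5.2). This rests on theorems of Oxtoby–Ulam [OU41] and Effros [Eff65], and on point-moving arguments in the style of [AP00].
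3. One fixed map models all the systems under consideration (Section 6). Changing the invariant measure and then conjugating it to volume is the method of Lind and Thouvenot [LT78]. Chandgotia and Meyerovitch [CM19] constructed homeomorphisms that model all aperiodic automorphisms. We need an open parametrization of the models, and also non-invertible systems, so we give direct constructions.

## 2. Preliminaries And Definitions

Throughout, $X$ is a compact connected smooth Riemannian manifold of dimension $d\ge2$, with or without boundary. Its distance is $d_X$ and its normalized volume is $\omega$. The output space $\mathcal M$ is a separable metric space.

### 2.1. General Algorithms And Towers

As in [Sor25], the evaluations are the maps $F\mapsto\varphi(F(x))$. Here $x\in X$ is arbitrary, and $\varphi$ belongs to a fixed countable family of continuous functions separating points. By compactness, finitely many evaluations determine $F(x)$ to any prescribed accuracy.

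**Definition 2.1 (Towers).** Let $\Omega$ be a set of continuous self-maps of $X$. A *general algorithm* is a map $\Gamma:\Omega\to\mathcal M$ together with non-empty finite sets of evaluations $\Lambda_\Gamma(F)$, subject to one rule: if $F'\in\Omega$ agrees with $F$ on $\Lambda_\Gamma(F)$, then $\Lambda_\Gamma(F')=\Lambda_\Gamma(F)$ and $\Gamma(F')=\Gamma(F)$.

A *tower of height $k$* for $\Xi:\Omega\to\mathcal M$ consists of general algorithms with
$$
\Xi(F)=\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_k,\dots,n_1}(F),\qquad F\in\Omega .
$$
Height zero means that $\Xi$ is itself a general algorithm. The least height, possibly $\infty$, is $\operatorname{SCI}_G(\Xi,\Omega)$.

No measurability is assumed. Our lower bounds remain valid if a query returns the point $F(x)$ itself.

### 2.2. Borel Classes

**Definition 2.2 (Borel class of a map).** Let $S$ be separable and metrizable, and let $\Xi:S\to\mathcal M$. Then $b(\Xi)$ is the least $k\ge0$ such that $\Xi^{-1}(V)$ is $\boldsymbol\Sigma^0_{k+1}$ in $S$ for every open $V$. If there is no such $k$, we put $b(\Xi)=\infty$.

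We use five standard facts.

- **(D1)** If $S$ is zero-dimensional, $k\ge1$ and $b(\Xi)\le k$, then $\Xi$ is a $k$-fold iterated pointwise limit of continuous maps [Kec95, 24.3, 24.10]. By uniform approximation, these maps may be taken locally constant.
- **(D2)** If $S$ is non-empty and Polish and $b(\Xi)\le1$, then $\Xi$ has a point of continuity [Kec95, 24.14].
- **(D3)** Declaring countably many closed sets of a Polish space to be open generates a Polish topology [Kec95, 13.2, 13.3].
- **(D4)** Let $A,B$ be disjoint Borel subsets of a Polish space such that no $\boldsymbol\Sigma^0_k$ set contains $A$ and misses $B$. Then every $\boldsymbol\Pi^0_k$ subset of $2^{\mathbb N}$ equals $\theta^{-1}(A)$ for some continuous $\theta:2^{\mathbb N}\to A\cup B$ [LSR87].
- **(D5)** A continuous map from $2^{\mathbb N}$ lifts continuously through any continuous open surjection of Polish spaces [Mic56].

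## 3. Koopman Framework And Isomorphism Invariants

Let $Y=[0,1]$ carry Lebesgue measure $\lambda$. For a compact metric space $K$, let $L^0(Y,K)$ be the Polish space of Borel maps modulo null sets, with metric $\int d_K(\kappa,\kappa')\,d\lambda$. For $M\ge1$ put
$$
\mathcal T_M:=\{T\in L^0(Y,Y):T_\#\lambda\le M\lambda\}.
$$
Thus $\mathcal T_1$ consists of the measure-preserving maps. A map $T$ is *aperiodic* if $\lambda\{y:T^ny=y\}=0$ for all $n\ge1$. We write $\mathcal A_M$ for the aperiodic elements of $\mathcal T_M$, and $\mathcal A$ for the invertible elements of $\mathcal A_1$.

**Lemma 3.1 (Topology).** The map $(\kappa,T)\mapsto\kappa\circ T$ is continuous on $L^0(Y,K)\times\mathcal T_M$. Convergence in $\mathcal T_M$ is equivalent to strong convergence of the Koopman operators on $L^p$, for any $1\le p<\infty$. The spaces $\mathcal T_M$, $\mathcal A_M$ and $\mathcal A$ are Polish.

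*Proof.* Embedding $K$, we may assume that it is the Hilbert cube. For continuous $\kappa$, the map $T\mapsto\kappa\circ T$ is continuous. Such $\kappa$ are dense, and $\kappa\mapsto\kappa\circ T$ is $M$-Lipschitz. This proves joint continuity. The same argument gives strong convergence on $L^p$, and the converse follows by testing on $g(y)=y$.

The set $\mathcal T_M$ is closed. The function $T\mapsto\lambda\{y:T^ny=y\}$ is upper semicontinuous, so aperiodicity is a $G_\delta$ condition. Invertibility in $\mathcal T_1$ means that $\mathcal K_T$ has dense range, which is also a $G_\delta$ condition. ∎

Any standard non-atomic probability space, such as $(X,\omega)$, may therefore replace $(Y,\lambda)$. Two systems are *isomorphic* if an isomorphism of their probability spaces intertwines the maps almost everywhere.

**Definition 3.2 (Invariants and input classes).** A *class* is a non-empty set $\mathcal P\subseteq\mathcal T_M$ that is closed under isomorphism. An *invariant* is a map $\Xi:\mathcal P\to\mathcal M$ taking equal values on isomorphic systems. We put
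$$
\Omega(\mathcal P):=\{F:X\to X\text{ continuous}:(X,\omega,F)\text{ is isomorphic to a member of }\mathcal P\},
$$
and write $\Omega^h(\mathcal P)$ for the homeomorphisms in $\Omega(\mathcal P)$. For an input class $\Omega$ and a modulus of continuity $\alpha$, let $\Omega^\alpha$ consist of those $F\in\Omega$ with $d_X(Fx,Fy)\le\alpha(d_X(x,y))$ for all $x,y$.

An invariant defines a problem function on $\Omega(\mathcal P)$, again denoted by $\Xi$. The number $b(\Xi)$ always refers to $\mathcal P$. Spectra, pseudospectra and spectral types of $\mathcal K_F$ are invariants. In the notation of [Sor25], we have $\Omega^m_X=\Omega(\mathcal T_1)$ and $\Omega_X=\bigcup_M\Omega(\mathcal T_M)$.

## 4. SCI Upper Bounds

**Proposition 4.1 (Upper bounds).** Let $\Xi$ be an invariant on any class $\mathcal P\subseteq\mathcal T_M$, with $k:=b(\Xi)<\infty$. Then, for every modulus $\alpha$,
$$
\operatorname{SCI}_G(\Xi,\Omega(\mathcal P))\le k+1,\qquad
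\operatorname{SCI}_G(\Xi,\Omega(\mathcal P)^\alpha)\le\max\{k,1\}.
$$
The towers need only approximate values of $F$, with certified errors, on a fixed countable set.

*Proof.* Fix finite Borel partitions of $X$ with mesh tending to zero, and a tag $x_{m,P}$ in each cell $P$ of the $m$-th partition. A *name* of $F$ lists, for every pair $(m,P)$, a point of a fixed countable dense set within $2^{-m}$ of $F(x_{m,P})$. The names of all inputs form a subspace of $\mathbb N^{\mathbb N}$.

A name determines step functions $F_m$, which depend locally constantly on the name and converge uniformly to $F$. Hence the map from names to $\mathcal P$ has $F_\sigma$ preimages of open sets. Its composition with $\Xi$ has class at most $k+1$. With a prescribed modulus the convergence is uniform over all names. The map from names to $\mathcal P$ is then continuous, and the composition has class at most $k$.

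Now apply (D1). A locally constant function of the name gives a general algorithm: compute the entries by a fixed rule, each from finitely many evaluations, and stop when the value is determined. ∎

## 5. Locks And Baire Category

### 5.1. A Category Principle For General Towers

A general algorithm need not be Baire measurable in a topology chosen beforehand [Sor25, Appendix A.2]. We therefore choose the topology after the tower.

Let $\pi:\mathcal Z\to\mathcal S$ be a continuous surjection of Polish spaces. Let $\mathcal B$ be a countable base of $\mathcal Z$ containing $\mathcal Z$. Let $\mathcal L$ be a family of closed subsets of $\mathcal Z$, called *locks*, which contains $\mathcal Z$ and is closed under finite intersections. It may be uncountable. Consider the following conditions, for all $U\in\mathcal B$ and $C\in\mathcal L$:

- **(L1)** $\pi(U\cap C)$ is open.
- **(L2)** If $U\cap C\neq\emptyset$, then $\pi(U\cap C)=\pi(U)$.

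**Definition 5.1 (Locked maps).** Fix a non-empty set $\mathcal P\subseteq\mathcal S$. A lock $C$ *decides* a map $\Gamma:\pi^{-1}(\mathcal P)\to\mathcal M$ if $\Gamma$ is constant on $C\cap\pi^{-1}(\mathcal P)$. The map is *locked* if the locks deciding it cover $\pi^{-1}(\mathcal P)$.

**Proposition 5.2 (Category principle).** Let $\Xi:\mathcal P\to\mathcal M$, and suppose that $\Xi\circ\pi$ is a $k$-fold iterated pointwise limit of locked maps, where $k\ge0$.

i) Under (L1), we have $b(\Xi)\le k$.

ii) Under (L1) and (L2), we have $b(\Xi)\le k-1$ if $k\ge1$, and $\Xi$ is constant if $k=0$.

*Proof.* Under (L2), every non-empty lock projects onto $\mathcal S$. This settles the case $k=0$ of ii). The rest takes four steps.

**Step 1: countably many locks suffice.** Fix $U\in\mathcal B$, $C\in\mathcal L$ and one of the countably many locked maps $\Gamma$ in the tower. Consider the sets $\pi(U\cap C')$, where $C'\subseteq C$ is a lock deciding $\Gamma$. They are open and cover $\mathcal P\cap\pi(U\cap C)$. Select countably many $C'$ which still give a cover.

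Starting from $\{\mathcal Z\}$, close under these selections and under finite intersections. This gives a countable family $\mathcal L_0\subseteq\mathcal L$.

**Step 2: a Polish topology adapted to the tower.** The sets $U\cap C$, with $U\in\mathcal B$ and $C\in\mathcal L_0$, form a countable base $\mathcal N$ of a topology $\tau$. It is Polish by (D3). All category notions below refer to $\tau$ on the fibers of $\pi$, which are non-empty Polish spaces.

Let $D_\Gamma$ be the union of the members of $\mathcal L_0$ that decide $\Gamma$. It is $\tau$-open, and by Step 1 it is dense in every fiber over $\mathcal P$. Hence
$$
D:=\pi^{-1}(\mathcal P)\cap\bigcap_\Gamma D_\Gamma
$$
is comeager in every fiber over $\mathcal P$.

**Step 3: the sets produced by the tower.** Let $\mathcal W_1$ consist of the unions of subfamilies of $\mathcal L_0$. Let $\mathcal W_{n+1}$ consist of the countable unions of complements of sets in $\mathcal W_n$.

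For a locked map $\Gamma$ in the tower, each preimage $\Gamma^{-1}(V)$ agrees on $D$ with a set in $\mathcal W_1$. Now suppose that $\Phi=\lim_n\Phi_n$ pointwise and that $V$ is open. Choose closed sets $V_j\subseteq V$ whose interiors cover $V$. Then
$$
\Phi^{-1}(V)=\bigcup_{j,m}\Big(\bigcup_{n\ge m}\Phi_n^{-1}(\mathcal M\setminus V_j)\Big)^{c}.
$$
By induction, for every open $V$ the set $(\Xi\circ\pi)^{-1}(V)$ agrees on $D$ with some $W\in\mathcal W_{k+1}$.

**Step 4: passing to $\mathcal S$.** For a Borel set $W$ and $N\in\mathcal N$, put
$$
W^N:=\{s\in\mathcal S:W\cap N\cap\pi^{-1}(s)\text{ is non-meager in }\pi^{-1}(s)\}.
$$
For $V$ and $W$ as in Step 3, Step 2 gives
$$
\Xi^{-1}(V)=\mathcal P\cap W^{\mathcal Z}.\tag{5.1}
$$
A Borel set is non-meager exactly when it is comeager in some non-empty basic open set. Therefore, if $W=\bigcup_i(\mathcal Z\setminus W_i)$, then
$$
W^N=\bigcup_i\ \bigcup_{N'\in\mathcal N,\ N'\subseteq N}\big(\pi(N')\setminus W_i^{N'}\big).\tag{5.2}
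$$

If $W\in\mathcal W_1$, then $W^N=\pi(W\cap N)$, which is open by (L1). By (5.2) and induction, $W\in\mathcal W_n$ implies $W^N\in\boldsymbol\Sigma^0_n$. Together with (5.1), this proves i).

Assume (L2) as well. For $W\in\mathcal W_1$, the set $W^N$ is now either empty or equal to $\pi(N)$. So (5.2) shows that $W^N$ is open even for $W\in\mathcal W_2$. By induction, $W\in\mathcal W_{n+1}$ implies $W^N\in\boldsymbol\Sigma^0_n$. This proves ii). ∎

### 5.2. Prescribing Point Values And The Image Measure

Let $\mathcal G$ be the Polish group of homeomorphisms of $X$ that fix $\partial X$ pointwise. Its topology is given by $d_\infty(h,h'):=\max_xd_X(hx,h'x)$. Put $\|h\|:=d_\infty(h,\mathrm{id})$. For a finite set $E$, let $\mathcal G_E$ be the closed subgroup fixing $E$ pointwise.

Let $\mathcal O$ be the set of non-atomic probability measures on $X$ that have full support and vanish on $\partial X$. It is a dense $G_\delta$ in the weak-$*$ space of probability measures, and hence Polish.

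**Lemma 5.3 (Small corrections of measures).** For $\nu\in\mathcal O$ and finite $E\subseteq X$, the map $\mathcal G_E\to\mathcal O$, $h\mapsto h_\#\nu$, is surjective and open.

*Proof.* The Oxtoby–Ulam theorem states that $\mathcal G$ acts transitively on $\mathcal O$, on any compact connected manifold [OU41; AP00, Appendix 2]. Blow up each interior point of $E$ to a boundary sphere. The resulting manifold is connected, since $d\ge2$. Applying the theorem there and collapsing the spheres shows that $\mathcal G_E$ acts transitively.

By Effros' theorem [Eff65], the orbit maps of a continuous transitive action of a Polish group on a Polish space are open. ∎

**Lemma 5.4 (Moving points).** Let $(p_i)$ and $(q_i)$ be finite lists, each consisting of distinct interior points, with $d_X(p_i,q_i)<\varepsilon$. Then some $w\in\mathcal G$ satisfies $\|w\|<\varepsilon$ and $w(p_i)=q_i$ for all $i$.

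*Proof.* Join $p_i$ to $q_i$ by a smooth interior path $c_i:[0,1]\to X$ of speed less than $\varepsilon$. Since $d\ge2$, a small perturbation with fixed endpoints ensures, by transversality, that $c_i(t)\ne c_j(t)$ for all $t$ and all $i\ne j$.

With cutoff functions, extend the velocities $\dot c_i(t)$ to a time-dependent vector field of norm less than $\varepsilon$, compactly supported in the interior. Its time-one map is $w$. ∎

The next statement will give (L2). It is essential that the bound $\varepsilon$ is the same in hypothesis and conclusion.

**Proposition 5.5 (Interpolation).** Let $\nu\in\mathcal O$, let $E\subseteq X$ be finite, and let $u,v\in\mathcal G$ satisfy $\|u\|,\|v\|<\varepsilon$. Then there is $w\in\mathcal G$ with
$$
\|w\|<\varepsilon,\qquad w|_E=v|_E,\qquad w_\#\nu=u_\#\nu .
$$

*Proof.* Put $\varepsilon_0:=\max\{\|u\|,\|v\|\}$, and choose $\eta>0$ with $\varepsilon_0+3\eta<\varepsilon$. By Lemma 5.3 there are open neighbourhoods $V$ of $\nu$ and $V'$ of $u_\#\nu$, in the space of all probability measures, with these properties:

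- each member of $V\cap\mathcal O$ equals $a_\#\nu$ for some $a\in\mathcal G_E$ with $\|a\|<\eta$;
- each member of $V'\cap\mathcal O$ is sent to $u_\#\nu$ by some $a'\in\mathcal G_{v(E)}$ with $\|a'\|<\eta$.

Choose a finitely supported probability measure $\mu\in V$ with $u_\#\mu\in V'$, whose support avoids $\partial X\cup E\cup u^{-1}v(E)$. Lemma 5.4 gives $w_0\in\mathcal G$ with $\|w_0\|<\varepsilon_0+\eta$ that agrees with $v$ on $E$ and with $u$ on the support of $\mu$. In particular $(w_0)_\#\mu\in V'$.

Since $\mathcal O$ is dense, some $\tilde\nu\in V\cap\mathcal O$ also satisfies $(w_0)_\#\tilde\nu\in V'$. Take $a$ for $\tilde\nu$ and $a'$ for $(w_0)_\#\tilde\nu$, and put $w:=a'w_0a$. ∎

Taking $u=\mathrm{id}$ and $\nu=\omega$ gives the following.

**Corollary 5.6.** The homeomorphism in Lemma 5.4 can be chosen to preserve $\omega$.

## 6. Universal Models

**Definition 6.1.** Let $\mathcal S$ be $\mathcal A_M$ or $\mathcal A$. A *universal model* for $\mathcal S$ consists of

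- a continuous map $f:X\to X$ and a Polish space $\mathcal E$,
- a continuous open surjection $\mathcal E\to\mathcal S$, $e\mapsto T_e$,
- a continuous map $\mathcal E\to\mathcal O$, $e\mapsto\nu_e$,

such that $(X,\nu_e,f)$ is isomorphic to $(Y,\lambda,T_e)$ for every $e\in\mathcal E$.

### 6.1. A Universal Continuous Map

**Proposition 6.2.** For every $M\ge1$ there is a universal model for $\mathcal A_M$.

*Proof.* **Step 1: a space-filling curve with digits.** Put $D:=\{0,1,2\}^{\mathbb N}$, and let $v:D\to[0,1]$ be ternary evaluation. Peano's curve $P:[0,1]\to[0,1]^d$ [Pea90] runs from $\mathbf 0=(0,\dots,0)$ to $\mathbf 1=(1,\dots,1)$. It satisfies $P\circ v=(v,\dots,v)\circ\Pi$ for the following bijection $\Pi:D\to D^d$. With $m=(n-1)d+i$, the $n$-th digit of the $i$-th component of $\Pi(t)$ is $t_m$ or $2-t_m$, according as $\sum_{l<m,\ l\not\equiv i\ (\mathrm{mod}\ d)}t_l$ is even or odd. Thus the first $nd$ digits of $t$ and the first $n$ digits of all components of $\Pi(t)$ determine each other.

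Take the barycentric subdivision of a triangulation of $X$. Colour each vertex by the dimension of the simplex whose barycenter it is. The colouring defines a simplicial map of $X$ onto a $d$-simplex. Identify that simplex with $[0,1]^d$ by a homeomorphism sending two vertices to $\mathbf 0$ and $\mathbf 1$. We obtain a continuous map
$$
A=(A_1,\dots,A_d):X\to[0,1]^d .
$$
It sends $\partial X$ into the boundary of the cube. On each $d$-simplex it is a homeomorphism onto the cube, and we denote the inverses by $c_j$.

Form the graph with one edge from $c_j(\mathbf 0)$ to $c_j(\mathbf 1)$ for each $j$. It is connected, since two simplices with a common facet share at least one of these two vertices. Choose a walk that uses every edge and has length $3^r$, where $r\ge1$. Traversing the curves $c_j\circ P$ along this walk, forwards or backwards, gives a continuous surjection $\gamma:[0,1]\to X$.

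For each ternary word $w$ of length $r$ we then have
$$
A\gamma v(wt)=(v,\dots,v)\Pi_w(t),
$$
where $\Pi_w$ is either $\Pi$ or $\Pi$ preceded by the digit flip $t_m\mapsto2-t_m$.

**Step 2: a full shift over $f$.** Put $f:=\gamma\circ A_1$ and $K:=\{0,1,2\}^r\times D^{d-1}$. For $k=(w,a_2,\dots,a_d)\in K$ define
$$
\psi_k:D\to D,\qquad\psi_k(t):=w\,\Pi_w^{-1}(t,a_2,\dots,a_d).
$$
Then $f\gamma v\psi_k=\gamma v$, and $(k,t)\mapsto\psi_k(t)$ is a homeomorphism $K\times D\to D$. If $t,t'$ share their first $n$ digits, then $\psi_k(t),\psi_k(t')$ share their first $r+nd>n$ digits. Hence
$$
\iota(k_0,k_1,\dots):=\gamma v\Big(\lim_n\psi_{k_0}\cdots\psi_{k_n}(t)\Big)
$$
is independent of $t$ and defines a continuous surjection $\iota:K^{\mathbb N_0}\to X$. It intertwines the shift with $f$. Moreover,
$$
A_i\,\iota(k_0,k_1,\dots)=u_i(k_0),\qquad\text{where }u_i(k):=v(a_i),\quad 2\le i\le d.\tag{6.1}
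$$

**Step 3: generic labels.** Let $\mathcal E$ consist of the pairs $(T,\kappa)\in\mathcal A_M\times L^0(Y,K)$ that satisfy the following for every $n\ge1$.

a) Some continuous $\varphi$ satisfies $\int|\varphi(u_2(\kappa(y)))-y|\,d\lambda<1/n$.

b) $\lambda\{y:u_i(\kappa(y))\in\{0,1\}\text{ for some }i\}<1/n$.

c) $\lambda\{y:\kappa(T^jy)\in U_j\text{ for }0\le j\le n\}>0$ for all non-empty $U_0,\dots,U_n$ from a countable base of $K$.

These are countably many open conditions, so $\mathcal E$ is Polish. We check that each is dense in $\kappa$ for fixed $T$.

For a) and b), use step functions on fine interval partitions, whose values have distinct $u_2$ and satisfy $0<u_i<1$. For c), note that $y,Ty,\dots,T^ny$ are distinct for almost every $y$. So there are arbitrarily short disjoint intervals $I_0,\dots,I_n$ with $\lambda(\bigcap_jT^{-j}I_j)>0$. Redefine $\kappa$ on $I_j$ to take a value in $U_j$.

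By Baire's theorem, every section of $\mathcal E$ is dense. The projection $\mathcal E\to\mathcal A_M$ is therefore open and surjective.

**Step 4: the measures.** For $e=(T,\kappa)$ put
$$
\phi(y):=\iota(\kappa(y),\kappa(Ty),\dots),\qquad\nu_e:=\phi_\#\lambda .
$$
Then $\phi T=f\phi$, and $\nu_e$ depends continuously on $e$ by Lemma 3.1. By a) and (6.1), $y$ is almost everywhere a Borel function of $\phi(y)$. So $\phi$ is an isomorphism onto $(X,\nu_e,f)$, and $\nu_e$ has no atoms. It has full support by c).

Finally, $A_i\notin\{0,1\}$ holds $\nu_e$-almost everywhere for $i\ge2$, by b). The set where $A_1\in\{0,1\}$ lies in $f^{-1}\{\gamma(0),\gamma(1)\}$, which is null because $f_\#\nu_e\le M\nu_e$. Hence $\nu_e(\partial X)=0$. ∎

### 6.2. A Universal Homeomorphism

As in [CM19], we improve approximate embeddings along Rokhlin towers. The homeomorphism is built to contain every orbit segment that this process can request.

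**Proposition 6.3.** There is a universal model for $\mathcal A$ in which $f$ is a homeomorphism.

*Proof.* **Step 1: chains.** Let $g\in\mathcal G$ preserve $\omega$. An *$\eta$-chain* is a sequence with $d_X(gx_i,x_{i+1})<\eta$ for all $i$. Let $R_n$ be the set of points reached from a given point in $n$ steps. Then $R_{n+1}$ is the open $\eta$-neighbourhood of $g(R_n)$.

If $R_{n+1}\ne X$, connectedness gives a point at distance exactly $\eta/2$ from $g(R_n)$. The open $\eta/2$-ball around it lies in $R_{n+1}\setminus g(R_n)$. So $\omega(R_n)$ grows by a fixed amount until $R_n=X$. Hence, for some $c$, any two points are joined by an $\eta$-chain of exactly $c$ steps. By concatenating chains and enlarging $c$, we may require the intermediate points to include any given finite set.

**Step 2: the homeomorphism.** Let $\mathcal Q_m$ be the partition of $Y$ into $2^m$ dyadic intervals. We construct the following data inductively:

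- an $\omega$-preserving $f_m\in\mathcal G$;
- the interior $H_m$ of a smooth closed disc in $X\setminus\partial X$, such that $H_m$ and $f_m^{-1}H_m$ have diameter less than $2^{-m}$;
- an integer $\ell_m$ and finitely many pairwise disjoint *$m$-loops*. These are sequences $x_0,\dots,x_{\ell_m-1}$ of distinct interior points with $x_{i+1}=f_mx_i$ and $x_0,f_mx_{\ell_m-1}\in H_m$;
- a labelling $q_m:J_m\to\mathcal Q_m$ of the union $J_m$ of the $m$-loops.

For $m\ge1$, every $m$-loop will meet every open ball of radius $2^{-m}$. Start with $f_0=\mathrm{id}$ and a single loop of length $\ell_0=1$.

Suppose stage $m$ is given. Put $\varepsilon_m:=2^{-m}/(8\ell_m)$. Choose $r_m>0$, with $r_0\le1$ and $r_m\le r_{m-1}/2$, such that $4r_m$ is smaller than all distances between distinct points of $J_m$ and than the distance from $J_m$ to $\partial X$.

Choose a disc $H_{m+1}$ disjoint from $H_m$ such that $H_{m+1}$ and $f_m^{-1}H_{m+1}$ have diameter less than $2^{-m-1}$. Then choose $0<\eta<2^{-m}$ such that every $g=uf_m$ with $\|u\|<\eta$ satisfies
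$$
d_\infty(g^{-1},f_m^{-1})<2^{-m},\qquad\operatorname{diam}g^{-1}H_m<2^{-m},\qquad\operatorname{diam}g^{-1}H_{m+1}<2^{-m-1}.\tag{6.2}
$$
Take $c$ from Step 1 for $f_m$, for $\eta$, and for a finite set meeting every open ball of radius $2^{-m-1}$. Fix $\ell=\ell_{m+1}>8c/\varepsilon_m$.

A *word* is a block $(z_0,\dots,z_{\ell-1})$ of consecutive terms in a concatenation of $m$-loops. For each word form a sequence $x_0,\dots,x_\ell$ as follows. Keep $x_i=z_i$ for $c\le i\le\ell-c$, and complete both ends by the chosen chains so that $x_0,x_\ell\in H_{m+1}$. For every $i<\ell$,
$$
d_X(f_mx_i,x_{i+1})<\eta\qquad\text{or}\qquad f_mx_i,\ x_{i+1}\in H_m.\tag{6.3}
$$
Take one copy of this sequence for each $(Q_0,\dots,Q_{\ell-1})\in\mathcal Q_{m+1}^{\ell}$, and label its $i$-th point by $Q_i$ for $i<\ell$. Move the points of all copies by less than $r_m$, so that they become distinct interior points. A small enough perturbation preserves (6.3), the endpoint conditions and the density condition.

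If the first alternative of (6.3) holds, put $y_i:=x_{i+1}$. Otherwise choose $y_i\in H_m$ within $\eta$ of $f_mx_i$. We can arrange that all the $y_i$, over all copies, are distinct. Corollary 5.6 gives an $\omega$-preserving $u$ with $\|u\|<\eta$ and $u(f_mx_i)=y_i$. Applied to the manifold $\overline{H_m}$, it also gives an $\omega$-preserving $u'$, equal to the identity outside $H_m$, with $u'(y_i)=x_{i+1}$.

Put $f_{m+1}:=u'uf_m$. The sequences $x_0,\dots,x_{\ell-1}$ are the $(m+1)$-loops. Since $u'$ fixes $H_{m+1}$, the diameter condition follows from (6.2). Also by (6.2), both $d_\infty(f_{m+1},f_m)$ and $d_\infty(f_{m+1}^{-1},f_m^{-1})$ are at most $2^{1-m}$. So $f_m$ converges uniformly to a homeomorphism $f$.

**Step 3: codes.** Put $\delta_m:=\varepsilon_m/(4\ell_{m+1})$. For $T\in\mathcal A$ and $\phi_m\in L^0(Y,J_m)$, let $B$ be the set of $y$ for which $(\phi_m(T^iy))_{0\le i<\ell_m}$ is an $m$-loop. The sets $T^iB$, $0\le i<\ell_m$, are disjoint. Call $\phi_m$ an *$m$-code* for $T$ if
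$$
\ell_m\lambda(B)>1-\delta_m,\qquad\lambda\{y:y\notin q_m(\phi_m(y))\}<\delta_m.\tag{6.4}
$$
These conditions are open in $(T,\phi_m)$, and the constant map is a $0$-code. We claim that for every $m$-code $\phi_m$ there is an $(m+1)$-code $\phi_{m+1}$ with
$$
\lambda\{d_X(\phi_{m+1},\phi_m)\ge r_m\}<\varepsilon_m.\tag{6.5}
$$

By Rokhlin's lemma, take a tower of height $\ell_{m+1}$ with remainder of measure less than $\delta_{m+1}$. Call an orbit segment through this tower *good* if it lies in $\bigcup_{i<\ell_m}T^iB$. The values of $\phi_m$ along a good segment form a word. The other segments cover a set of measure at most $\ell_{m+1}\delta_m$, and we assign one fixed word to all of them.

Along each segment, let $\phi_{m+1}$ follow the copy of its word whose labels are the $\mathcal Q_{m+1}$-itinerary of the segment. Define $\phi_{m+1}$ arbitrarily on the remainder. This is an $(m+1)$-code, and the measure in (6.5) is at most
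$$
2c/\ell_{m+1}+\ell_{m+1}\delta_m+\delta_{m+1}<\varepsilon_m .
$$

**Step 4: the model.** Let $\mathcal E$ consist of the sequences $e=(T,\phi_0,\phi_1,\dots)$ with $T\in\mathcal A$ that satisfy (6.4) and (6.5) for all $m$. It is a $G_\delta$ in a product of Polish spaces. By Step 3, the projection $e\mapsto T$ is surjective. It is also open: a finite list $\phi_0,\dots,\phi_n$ that is valid for $T$ remains valid for all nearby $T'$, and Step 3 extends it.

Outside a set of measure at most $2\varepsilon_m$, we have $d_X(\phi_{j+1},\phi_j)<r_j$ for all $j\ge m$. So $\phi_j$ converges almost everywhere to a map $\phi$, and
$$
\lambda\{d_X(\phi,\phi_m)\ge2r_m\}\le2\varepsilon_m.\tag{6.6}
$$
This estimate is uniform in $e$, so $\nu_e:=\phi_\#\lambda$ depends continuously on $e$. The identity $\phi_mT=f_m\phi_m$ holds outside a set of measure at most $\delta_m+1/\ell_m$. Hence $\phi T=f\phi$ almost everywhere.

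By (6.4), (6.6) and Borel–Cantelli, almost every $y$ satisfies $d_X(\phi(y),\phi_m(y))<2r_m$ and $y\in q_m(\phi_m(y))$ for all large $m$. Then $\phi(y)$ is an interior point, and $\phi_m(y)$ is the point of $J_m$ nearest to it. Thus $\phi(y)$ determines $y$. It follows that $\phi$ is an isomorphism, that $\nu_e$ has no atoms, and that $\nu_e(\partial X)=0$.

Finally, let $x\in X$ and $m\ge1$. Every $m$-loop comes within $2^{-m}$ of $x$, so
$$
\lambda\{d_X(\phi_m,x)<2^{-m}\}\ge\lambda(B)>\frac1{2\ell_m}>2\varepsilon_m .
$$
By (6.6), the ball of radius $3\cdot2^{-m}$ about $x$ has positive $\nu_e$-measure. Hence $\nu_e\in\mathcal O$. ∎

## 7. Exact SCI Heights

### 7.1. The Main Theorem

**Theorem 7.1 (Point evaluation costs exactly one limit).** Let $X$ be a compact connected Riemannian manifold of dimension at least two. Let $\mathcal P\subseteq\mathcal A_M$ be a class, and let $\Xi:\mathcal P\to\mathcal M$ be a non-constant invariant. Let $\Omega=\Omega(\mathcal P)$; if $\mathcal P\subseteq\mathcal A$, one may also take $\Omega=\Omega^h(\mathcal P)$.

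i) We have $\operatorname{SCI}_G(\Xi,\Omega)=b(\Xi)+1$, with the convention $\infty+1=\infty$.

ii) Suppose that $\mathcal P$ is Borel and $1\le b(\Xi)<\infty$. Then $\operatorname{SCI}_G(\Xi,\Omega^\alpha)\le b(\Xi)$ for every modulus $\alpha$, with equality for some $\alpha$.

*Proof.* The upper bounds are Proposition 4.1. We prove the lower bounds in four steps.

**Step 1: the space of conjugates.** Take the universal model for $\mathcal S=\mathcal A_M$ from Proposition 6.2. In the case of homeomorphisms, take the model for $\mathcal S=\mathcal A$ from Proposition 6.3. Put
$$
\mathcal Z:=\{(e,h)\in\mathcal E\times\mathcal G:h_\#\omega=\nu_e\},\qquad\pi(e,h):=T_e,\qquad F_h:=h^{-1}fh .
$$
The set $\mathcal Z$ is closed, and $\pi$ is surjective by Lemma 5.3. The system $(X,\omega,F_h)$ is isomorphic to $T_e$. Hence $F_h\in\Omega$ whenever $T_e\in\mathcal P$.

Let $\mathcal B$ consist of the sets $U=\mathcal Z\cap(U_1\times U_2)$. Here $U_1$ runs through a countable base of $\mathcal E$, and $U_2$ through a countable base of open $d_\infty$-balls in $\mathcal G$. We include $U_1=\mathcal E$ and the ball $U_2=\mathcal G$. A lock is a subset of $\mathcal Z$ obtained by prescribing finitely many values of $h$.

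**Step 2: conditions (L1) and (L2).** For $U$ as above,
$$
\pi(U)=\big\{T_e:e\in U_1,\ \nu_e\in\{h_\#\omega:h\in U_2\}\big\}.
$$
This set is open, by Lemma 5.3 and Definition 6.1.

Let $U_2$ have center $h_0$ and radius $\varepsilon$. Let $C$ be a lock prescribing values on a finite set $E$, and suppose $(e_1,h_1)\in U\cap C$. Take any $(e_2,h_2)\in U$. Apply Proposition 5.5 with the measure $(h_0)_\#\omega$, the finite set $h_0(E)$, and the maps $u=h_2h_0^{-1}$ and $v=h_1h_0^{-1}$. Then $h:=wh_0$ satisfies
$$
h\in U_2,\qquad h|_E=h_1|_E,\qquad h_\#\omega=\nu_{e_2}.
$$
So $(e_2,h)\in U\cap C$. This proves (L2), and hence also (L1).

**Step 3: general algorithms are locked.** Let $\Gamma$ be a general algorithm on $\Omega$, and let $(e,h)\in\pi^{-1}(\mathcal P)$. Let $Q$ be the finite set of points queried on the input $F_h$. If $h'=h$ on $Q\cup F_h(Q)$, then for $x\in Q$,
$$
fh'(x)=fh(x)=h(F_hx)=h'(F_hx).
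$$
Thus $F_{h'}=F_h$ on $Q$. By Definition 2.1, the corresponding lock decides the map $(e',h')\mapsto\Gamma(F_{h'})$.

Proposition 5.2 ii) now applies to every tower for $\Xi$. Height zero is impossible, because $\Xi$ is not constant. A tower of height $k\ge1$ forces $b(\Xi)\le k-1$. This proves i).

**Step 4: a prescribed modulus.** Let $k=b(\Xi)$ be as in ii). For some open $V$, the Borel set $\Xi^{-1}(V)$ is not $\boldsymbol\Sigma^0_k$ in $\mathcal P$. By (D4) there is a continuous $\theta:2^{\mathbb N}\to\mathcal P$ with $\theta^{-1}\Xi^{-1}(V)\notin\boldsymbol\Sigma^0_k$. Thus $b(\Xi\circ\theta)\ge k$. By (D5), lift $\theta$ to a continuous map $z\mapsto(e_z,h_z)\in\mathcal Z$.

Let $\mathcal D$ be the set of $\omega$-preserving $C^1$-diffeomorphisms $g\in\mathcal G$ with $\|Dg\|_\infty<2$ and $\|Dg^{-1}\|_\infty<2$. It is Polish in the $C^1$-topology. The maps $h_zg$ and their inverses form an equicontinuous family. So all the maps $F_{h_zg}$ lie in one class $\Omega^\alpha$, and $F_{h_zg}$ is isomorphic to $\theta(z)$.

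Consider the projection $2^{\mathbb N}\times\mathcal D\to2^{\mathbb N}$, with locks prescribing finitely many values of $h_zg$. We check (L1). Let $(z,g)$ lie in an open set $U$ and in a lock $C$ on the finite set $E$. For $z'$ near $z$ and $x\in E$, the point $h_{z'}^{-1}h_zg(x)$ is near $g(x)$, and it equals $g(x)$ if $x\in\partial X$.

Near each interior point $g(x)$, choose coordinates in which $\omega$ is Lebesgue measure. Since $d\ge2$, a small translation near that point is realized by the flow of a small compactly supported divergence-free field. This gives an $\omega$-preserving diffeomorphism $w$ with $h_{z'}wg=h_zg$ on $E$, and $w\to\mathrm{id}$ in $C^1$ as $z'\to z$. Hence $(z',wg)\in U\cap C$ for all $z'$ near $z$, which proves (L1).

As in Step 3, general algorithms on $\Omega^\alpha$ give locked maps. By Proposition 5.2 i), every tower on $\Omega^\alpha$ has height at least $b(\Xi\circ\theta)\ge k$. ∎

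**Remark 7.2 (Fixed coded families cannot give the extra limit).** Suppose that $(F_z)_{z\in2^{\mathbb N}}$ lies in $\Omega(\mathcal P)$, and that each value $F_z(x)$ depends on finitely many bits of $z$. By dominated convergence, $z\mapsto F_z$ is continuous into $\mathcal T_M$. So $z\mapsto\Xi(F_z)$ has class at most $b(\Xi)$. This is why the countable family of locks in Proposition 5.2 is chosen after the tower.

**Remark 7.3 (Aperiodicity is needed).** The property $F=\mathrm{id}$ has $b=1$ on $\mathcal T_1$. Yet it is decided in one limit by testing a dense sequence of points. So Theorem 7.1 i) fails for $\mathcal P=\mathcal T_1$.

### 7.2. Consequences For Koopman Problems

**Corollary 7.4 (No invariant is computable in two limits).** Let $\mathcal P$ be $\mathcal A$, or the class of ergodic members of $\mathcal A$. Then every non-constant invariant on $\mathcal P$ satisfies $\operatorname{SCI}_G(\Xi,\Omega^h(\mathcal P))\ge3$.

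*Proof.* The space $\mathcal P$ is Polish, and each of its isomorphism classes is dense by Halmos' conjugacy lemma [Hal56]. An invariant with a point of continuity is therefore constant. By (D2) we get $b(\Xi)\ge2$, and Theorem 7.1 applies. ∎

In Table 1, spectral notions refer to $L^2$, and $L^2_0$ is the subspace of mean-zero functions. Properties are maps into $\{0,1\}$, entropy takes values in $[0,\infty]$, and compact sets carry the Hausdorff metric.

| problem | SCI without a modulus | SCI with a suitable modulus |
|---|:-:|:-:|
| ergodicity | 3 | 2 |
| existence of a non-constant eigenfunction | 3 | 2 |
| closure of the set of eigenvalues | 3 | 2 |
| Kolmogorov–Sinai entropy | 3 | 2 |
| mixing | 4 | 3 |
| pure point spectrum | 4 | 3 |
| purely absolutely continuous spectrum on $L^2_0$ | 4 | 3 |
| being ergodic, invertible and isomorphic to the inverse | ∞ | not determined here |

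*Table 1. Exact heights for measure-preserving maps. The modulus may depend on the row.*

**Theorem 7.5 (Exact heights).** The values in Table 1 hold on $\Omega^m_X$, and also on the class of $\omega$-preserving homeomorphisms of $X$.

*Proof.* By Proposition 4.1 and Theorem 7.1, it suffices to bound $b$ from above on $\mathcal T_1$ and from below on $\mathcal A$. These Borel estimates use standard arguments, which we include.

**Step 1: the first four rows.** Let $g$ run through a countable dense subset of $L^2_0$. Let $\mu_g$ be the spectral measure on the unit circle $\mathbb T$, defined by $\int z^n\,d\mu_g=\langle\mathcal K_T^ng,g\rangle$ for $n\ge0$. It depends weak-$*$ continuously on $T$. The eigenvalues of $\mathcal K_T$ on $L^2_0$ are exactly the atoms of these measures.

Having an atom of mass at least $1/n$ in a given compact set is a closed condition. So having an eigenvalue on $L^2_0$ in a given compact set is an $F_\sigma$ condition. The compact sets $\{1\}$ and $\mathbb T$ give $b\le2$ for the first two rows.

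The closure of the set of eigenvalues meets a given open set on an $F_\sigma$ set of maps. It misses a compact set exactly when some closed $1/n$-neighbourhood of that set contains no eigenvalue, which is a $\boldsymbol\Sigma^0_3$ condition. These two kinds of conditions generate the Hausdorff topology, so again $b\le2$.

Entropy equals $\lim_m\lim_n\frac1nH\big(\bigvee_{j<n}T^{-j}\mathcal Q_m\big)$. This is a double limit of continuous functions, so $b\le2$.

All four invariants are non-constant on $\mathcal A$. Hence $b\ge2$ there, by the proof of Corollary 7.4.

**Step 2: upper bounds for the next three rows.** Each property says that for all $g$ and $j$ there is an $n$ for which a closed condition holds. The closed conditions are:

- for mixing, $|\langle\mathcal K_T^ig,g\rangle|\le1/j$ for all $i\ge n$;
- for pure point spectrum, some set of at most $n$ points has $\mu_g$-mass at least $\|g\|_2^2-1/j$;
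- for absolute continuity, $\int\varphi\,d\mu_g\le1/j$ for every continuous $\varphi:\mathbb T\to[0,1]$ with Haar integral at most $1/n$.

So the properties are $\boldsymbol\Pi^0_3$, and $b\le3$.

**Step 3: lower bounds for these rows.** Let $B\subseteq\mathcal A$ be the set of maps with one of the three properties. It contains a Bernoulli shift or an irrational rotation, so it is dense. It is meager, because a generic automorphism is weakly mixing and not mixing [Hal56], and absolute continuity implies mixing. Write $B\subseteq\bigcup_nN_n$ with $N_n$ closed and nowhere dense.

For finite binary words $s$, choose points $T_s\in B$ and open balls $U_s\ni T_s$ of diameter less than $2^{-|s|}$, in a complete metric, such that
$$
T_{s0}=T_s,\qquad\overline{U_{s0}},\overline{U_{s1}}\subseteq U_s,\qquad U_{s1}\cap\bigcup_{n\le|s|}N_n=\emptyset .
$$
Then $\theta(z):=\lim_nT_{z|n}$ is continuous, and $\theta(z)\in B$ exactly when $z$ has finitely many ones.

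A countable product has any one of the three properties exactly when every factor has it. Indeed, $L^2_0$ of the product is the orthogonal sum of the finite tensor products of the spaces $L^2_0$, and spectral measures of elementary tensors are convolutions. Hence the continuous map $(z_j)_j\mapsto\prod_j\theta(z_j)$ reduces the set
$$
\{(z_j)_j\in(2^{\mathbb N})^{\mathbb N}:\text{every }z_j\text{ has finitely many ones}\}
$$
to $B$. This set is $\boldsymbol\Pi^0_3$-complete [Kec95, 23.A]. So $B\notin\boldsymbol\Sigma^0_3$, and $b\ge3$.

**Step 4: the last row.** The ergodic automorphisms that are isomorphic to their inverses form a non-Borel set [FRW11]. Hence $b=\infty$ on $\mathcal A$. ∎

**Example 7.6 (The nonsingular case).** Fix $1<p<\infty$, and consider the approximate point spectrum $\sigma_{\mathrm{ap}}$ on $L^p$. Form the disjoint union of the blocks $(\mathbb Z/2j\mathbb Z)\times(\mathbb R/\mathbb Z)$, $j\ge1$, and give block $j$ mass $2^{-j}$. Inside a block, give circle $i$ uniform mass proportional to $2^{-|i|}$, where $|i|$ is the cyclic distance to $0$. For $z\in2^{\mathbb N}$, let $T_z$ act on block $j$ by $(i,t)\mapsto(i+z_j,t+\sqrt2)$. Then $z\mapsto T_z$ is continuous into $\mathcal A_2$.

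If $z$ has finitely many ones, a power of $T_z$ preserves the measure, so $\sigma_{\mathrm{ap}}\subseteq\mathbb T$. Otherwise $\|\mathcal K_{T_z}^n\|=2^{n/p}$ for all $n$, so $\sigma_{\mathrm{ap}}$ contains a point of modulus $2^{1/p}$. Both cases are dense, so (D2) gives $b\ge2$. Theorem 7.1 therefore shows that the height three of the tower in [Sor25] for $\sigma_{\mathrm{ap}}$ on $\Omega_X$ is optimal.

## 8. Conclusion And Outlook

For aperiodic maps with a fixed density bound on a compact connected manifold of dimension at least two, the general SCI of an isomorphism invariant reduces to a question about abstract transformations. A non-constant invariant needs exactly one limit more than its Borel class. The upper bound uses approximate values on a fixed countable set, while the lower bound allows exact values at freely chosen points. So neither exact data nor adaptive sampling lowers the index.

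Several questions lie outside these results.

- **Periodic parts.** Theorem 7.1 does not address [Sor25, Problem 5.9], since $\sigma_{\mathrm{ap}}$ is constant on aperiodic measure-preserving maps. By Remark 7.3, a formula covering periodic maps must take a different form.
- **Dimension one.** Homeomorphisms of an interval are monotone, so Proposition 5.5 fails there.
- **Smooth maps.** Our models are only continuous, and the modulus in Theorem 7.1 ii) is not explicit. We do not determine the indices for Lipschitz maps or for diffeomorphisms.
- **Arithmetic towers.** The lower bounds apply to them. Matching upper bounds would require an effective version of the hypothesis on $b(\Xi)$.
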